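\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Spectral Gradient Filters: Matching Upper and Lower Bounds for Filtered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SpecGradFilter limits client drift in federated learning by deleting low-frequency gradient components. Its convergence theorem covers one hard cutoff, assumes that a fraction $1-\rho$ of the gradient energy survives, and degrades as $1/(1-\rho)$. We determine the best rate possible under hypotheses of this kind. Plot the retained gradient energy against the retained noise over all cutoffs. Let $\lambda_j$ be the slopes of the least concave majorant of this curve, and let $v_j$ be the noise variance of band $j$ in one round. We show that the filter with gains $\min\{1,\eps^2\lambda_j\}$ reaches an $\eps$-stationary point in $\lceil 32L\Delta/\Psi(\eps)\rceil$ rounds, where $\Psi(\eps)=\sum_jv_j\min\{\eps^2\lambda_j,\eps^4\lambda_j^2\}$. Under full participation this bound has no heterogeneity term, and it stays finite when $\rho=1$. Up to a constant it is never worse than the guarantee of Minibatch SGD with the best hard cutoff, and it can be better by an unbounded factor. We prove a matching lower bound for every retention curve, valid for zero-respecting algorithms and for randomized algorithms with bounded queries. We also show that the dependence on $\rho$ and on heterogeneity is a real cost of the hard mask.
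\end{abstract}

\section{Introduction}

Federated averaging \cite{fedavg} saves communication by letting clients take several steps between synchronizations. When the clients hold different data, these steps pull their models apart. Yuan, Yang, Guo, Richt\'arik and Lin \cite{spec} observed that much of the disagreement lies in the low frequencies of the flattened gradient. Their method, SpecGradFilter, applies a high-pass projector $P$ at every local step.

Their main result \cite[Theorem IV.1]{spec} assumes that the heterogeneity surviving $P$ is at most $\delta_{\rm high}^2$ and that
\begin{equation}\label{eq:retain}
\norm{P\nabla F(w)}^2\ge(1-\rho)\norm{\nabla F(w)}^2,\qquad \rho<1 .
\end{equation}
For $T\ge64$ rounds of $E$ local steps with step size $1/(LE\sqrt T)$, it gives
\begin{equation}\label{eq:source}
\frac1T\sum_{t<T}\E\norm{\nabla F(w^t)}^2\le
\frac1{1-\rho}\left(\frac{8L\Delta}{\sqrt T}+\frac{8\bar\sigma^2}{E\sqrt T}
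+\frac{36\delta_{\rm high}^2+12\sigma_{\rm loc}^2}{T}\right).
\end{equation}
Here $L$ is the smoothness constant and $\Delta$ bounds the initial gap. With client weights $p_k$ and noise variances $\sigma_k^2$, the noise terms are $\bar\sigma^2=\sum_kp_k^2\sigma_k^2$ and $\sigma_{\rm loc}^2=\sum_kp_k\sigma_k^2$.

This leaves open whether the factor $1/(1-\rho)$ is necessary, which filter is best, and whether another algorithm could make better use of \eqref{eq:retain}. We address all three questions. Our contributions are the following.
\begin{itemize}
\item We construct an explicit soft filter and bound its round complexity by $\lceil32L\Delta/\Psi(\eps)\rceil$ (Theorem~\ref{thm:upper}). It uses \eqref{eq:retain} at every cutoff where it is available and requires it at none. Clients keep no state and upload one vector per round.
\item We prove a lower bound of $\Omega(L\Delta/\Psi(\eps))$ rounds (Theorem~\ref{thm:lower}). The hard instances satisfy the retention inequalities at every point of the space, with no loss in their constants.
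\item We find the tight round complexity of the original hard mask when heterogeneity dominates local noise (Theorem~\ref{thm:hard}). Its dependence on $\rho$ is unavoidable for methods that discard the low band.
\end{itemize}

\section{Related Work}

\subsection{Local Training with Heterogeneous Clients}
With a hard mask, SpecGradFilter is Local SGD on an affine subspace. The analysis of Koloskova et al.\ \cite{koloskova} therefore already sharpens \eqref{eq:source} after the step size is tuned. Minibatch SGD has no drift at all \cite{ghadimi,woodworth20}, and it too can be run on the subspace. These two observations give the best earlier guarantees that we know under bounded variance, and they are our baselines in Table~\ref{tab:rates}. Drift lower bounds for unfiltered convex problems appear in \cite{scaffold,woodworth20,glasgow,patel26}. Our drift example follows them in giving clients different curvatures.

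Our general lower bound borrows four known devices: zero-chains \cite{carmon}, oracles that reveal the next coordinate with small probability \cite{arjevani}, alternating links between clients \cite{as15,patel22}, and random embeddings \cite{ws16,carmon}. The instances in those papers are not designed to satisfy \eqref{eq:retain}. The new ingredient here is a chain that advances only through one chosen band, while all but a bounded part of its gradient is mirrored in the top band.

\subsection{From Hard Projections to Signal-to-Noise Gains}
Recent federated methods use spectral projections \cite{fedfft}, random subspaces \cite{ssf}, or shared low-rank projections that must cover the gradient \cite{fedlore}. Applying a withheld component later is the idea behind error feedback \cite{stich}.

Step sizes based on the signal-to-noise ratio are classical; see \cite{schaul}. The closest upper bound is that of Zhuang, Cutkosky and Orabona \cite{zhuang}, who learn per-coordinate step sizes on one machine. Their proof controls a sum of the same Wiener type as $\Psi$. Their method needs no variance budgets, but it assumes bounded stochastic gradients and pays a logarithmic term for each coordinate. Coordinate-wise noise is also studied in \cite{jiang}, with an $\ell_1$ criterion. Neither paper treats local steps or retention conditions. The concave majorant is the standard tool of isotonic regression \cite{barlow}.

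\section{Understanding Filtering via the Retention Curve}

\subsection{Preliminaries}
We minimize $F=\sum_{k=1}^Kp_kF_k$, where $p_k\ge0$ and $\sum_kp_k=1$. A \emph{band decomposition} is a list $P_1,\dots,P_B$ of mutually orthogonal projectors with sum $I$. Band $1$ holds the highest frequencies and any unfiltered layers. Thus $P_{\le\ell}=P_1+\dots+P_\ell$ is the high-pass mask with cutoff $\ell$.

\begin{assumption}\label{as:smooth}
Each $F_k$ has an $L$-Lipschitz gradient, and $F(w^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past rounds, the gradient noises $\xi_{k,e}$ are independent across clients $k$ and are martingale differences in the local step $e$. The conditional second moment of $P_j\xi_{k,e}$ is at most $\sigma_{k,j}^2$. For all $w$,
\[
\sum_kp_k\norm{P_j(\nabla F_k(w)-\nabla F(w))}^2\le\delta_j^2\in[0,\infty].
\]
\end{assumption}

\begin{assumption}[Retention profile]\label{as:retain}
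There are $\theta_1,\dots,\theta_B\in[0,1]$ with $\theta_B=1$ such that
$\norm{P_{\le\ell}\nabla F(w)}^2\ge\theta_\ell\norm{\nabla F(w)}^2$ for all $w$ and $\ell$.
\end{assumption}

Assumption~\ref{as:retain} always holds with $\theta_1=\dots=\theta_{B-1}=0$. The setting of \cite{spec} is the case
\[
B=2,\quad P_1=P,\quad \theta_1=1-\rho,\quad \delta_1=\delta_{\rm high},\quad \delta_2=\infty,\quad \sigma_{k,j}=\sigma_k .
\]
Under full participation, band $j$ has a variance budget and a drift budget,
\begin{equation}\label{eq:budgets}
v_j=\frac1E\sum_kp_k^2\sigma_{k,j}^2,\qquad
u_j=\delta_j^2+\frac1E\sum_kp_k\sigma_{k,j}^2 .
\end{equation}
These are upper bounds, so we may assume $v_j>0$. We use the convention $0\cdot\infty=0$.

\subsection{Our Observation: Slopes of the Retention Curve Set the Gains}
Put $V_\ell=v_1+\dots+v_\ell$ and $V_0=\theta_0=0$. Let $\hat\theta$ be the least concave majorant of the points $(V_\ell,\theta_\ell)$, $0\le\ell\le B$. It is piecewise linear, with $\hat\theta(0)=0$ and $\hat\theta(V_B)=1$. Its slope $\lambda_j$ on $[V_{j-1},V_j]$ measures the signal gained per unit of noise by admitting band $j$. We have $\lambda_1\ge\dots\ge\lambda_B\ge0$ and $\lambda_1>0$. Define
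\begin{equation}\label{eq:psi}
\boxed{\ \Psi(\eps)=\sum_{j=1}^Bv_j\min\{\eps^2\lambda_j,\ \eps^4\lambda_j^2\}.\ }
\end{equation}
Up to a constant, $\Psi(\eps)/L$ will turn out to be the decrease of $F$ that can be guaranteed per round while the gradient has norm $\eps$. A hard mask uses only one point of the curve, and the corresponding quantity is
\[
\Psi_\ell(\eps)=\min\{\theta_\ell\eps^2,\ \theta_\ell^2\eps^4/V_\ell\}.
\]

\section{Methodology}

\subsection{Soft Filters with Deferred Bands}
A \emph{filter} is a nonzero matrix $A=\sum_ja_jP_j$ with gains $a_j\in[0,1]$. We also choose a set $\cL$ of \emph{local} bands and write $P_\cL=\sum_{j\in\cL}P_j$. Clients move only in the local bands. The other bands are \emph{deferred}: they are accumulated during the round and applied by the server.

\begin{algorithm}[h]
\caption{Soft spectral filtering}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^0$, filter $A$, local bands $\cL$, step size $\eta$, steps $E$, rounds $T$
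\FOR{$t=0,\dots,T-1$}
\FOR{each client $k$ in parallel}
\STATE $w_{k,0}\gets w^t$
\STATE For $e=0,\dots,E-1$: draw $g_{k,e}=\nabla F_k(w_{k,e})+\xi_{k,e}$ and set $w_{k,e+1}\gets w_{k,e}-\eta P_\cL Ag_{k,e}$
\STATE Upload $\bar g_k=\frac1E\sum_eg_{k,e}$
\ENDFOR
\STATE $w^{t+1}\gets w^t-\eta E\,A\sum_kp_k\bar g_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If every band with nonzero gain is local, the server step is plain model averaging. In particular, $A=P_1$ with $\cL=\{1\}$ is SpecGradFilter. The choice $A=I$ gives FedAvg when all bands are local and Minibatch SGD when none is.

\subsection{The Filter as a Preconditioner}
Write $\norm{x}_A^2=\langle x,Ax\rangle$, $v_A=\sum_ja_j^2v_j$ and $u_A=\sum_{j\in\cL}a_j^2u_j$. The following estimate uses the standard drift argument for Local SGD. All proofs are in the appendices.

\begin{proposition}[Any filter]\label{prop:any}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, if $h:=L\eta E\le1/8$, then
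\begin{equation}\label{eq:any}
\frac1T\sum_{t<T}\E\norm{\nabla F(w^t)}_A^2\le\frac{2L\Delta}{hT}+2h\,v_A+3h^2\norm{A}u_A .
\end{equation}
\end{proposition}

In the setting of \cite{spec}, take $A=I$, $\cL=\{1\}$ and $h=T^{-1/2}$. Clients then run the original local loop with the original step size, and \eqref{eq:any} reads
\begin{equation}\label{eq:norho}
\frac1T\sum_{t<T}\E\norm{\nabla F(w^t)}^2\le\frac{2L\Delta}{\sqrt T}+\frac{4\bar\sigma^2}{E\sqrt T}+\frac{3(\delta_{\rm high}^2+\sigma_{\rm loc}^2/E)}{T}.
\end{equation}
This improves each term of \eqref{eq:source} without assuming \eqref{eq:retain} or any bound on the low-frequency heterogeneity. It does not yet beat Minibatch SGD. For that the gains must be chosen well.

\subsection{Theoretical Analysis}

\begin{theorem}[Convergence of the optimal filter]\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:retain} hold and let $\eps>0$. Run Algorithm~\ref{alg} with
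\[
a_j=\min\{1,\eps^2\lambda_j\},\qquad \cL=\{j:\ a_1u_j\le5v_j\},\qquad \eta=\frac1{8LE}.
\]
Then
\begin{equation}\label{eq:main}
T\ge\frac{32L\Delta}{\Psi(\eps)}\quad\Longrightarrow\quad\frac1T\sum_{t<T}\E\norm{\nabla F(w^t)}^2\le\eps^2 .
\end{equation}
Moreover, $\Psi(\eps)\ge\frac34\max_\ell\Psi_\ell(\eps)$.
\end{theorem}

If all $\delta_j$ are finite, every band is local once $\eps^2\lambda_1\max_j(u_j/v_j)\le5$. The method is then SpecGradFilter with its mask replaced by a gradual roll-off.

\paragraph{Optimality}
Consider algorithms in which each client makes $E$ sequential stochastic-gradient queries per round. A query may depend on shared randomness, on all answers from earlier rounds, and on that client's answers in the current round. The output $\hat w$ may depend on all answers. Take $w^0=0$ and fix an orthonormal basis adapted to the bands. We call such an algorithm \emph{admissible} if it is of one of two types.
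\begin{itemize}
\item It is \emph{zero-respecting}: its queries and output use only coordinates that were nonzero in an answer available at that time.
\item It is an arbitrary randomized algorithm whose queries and output lie in a ball of radius $R$, where $R$ is any number fixed in advance.
\end{itemize}
The first type includes Algorithm~\ref{alg} with arbitrary time-varying or data-dependent gains, as well as methods with momentum or control variates.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p_k=1/K$ and $\sigma_{k,j}=\sigma_j>0$, and fix any profile $\theta$. Suppose that $\eps^2\le cL\Delta/\ln(2B)$ and that either
\begin{enumerate}
\item[(i)] $K$ is even and $\eps\le c\min_j\delta_j$, or
\item[(ii)] $\eps^2\lambda_1\le1$.
\end{enumerate}
Let $T\le cL\Delta/\Psi(\eps)$, and let the bands have sufficiently large dimension, depending on the parameters and on $R$. Then every admissible $T$-round algorithm has an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:retain} on which $\E\norm{\nabla F(\hat w)}^2\ge2\eps^2$.
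\end{theorem}

In these regimes the minimax round complexity is therefore $\Theta(L\Delta/\Psi(\eps))$. The constants do not depend on $K$, $E$, $B$ or the profile. Case (ii) holds for all small $\eps$, even with identical clients.

\paragraph{The price of the hard mask}
We return to the setting of \cite{spec} and write $\theta=1-\rho$ and $\delta=\delta_{\rm high}$.

\begin{theorem}[Tight complexity of SpecGradFilter]\label{thm:hard}
Let $K$ be even, $E\ge2$, $p_k=1/K$, $\sigma_k=\sigma$ and $0<\sigma^2\le E\delta^2<\infty$. Let $\eps\le c\min\{\delta,\sqrt{L\Delta},L\Delta/\delta\}$ for a small absolute constant $c$. With the best constant step size $\eta\le1/(LE)$, the number of rounds that SpecGradFilter needs to guarantee the conclusion of \eqref{eq:main} in every dimension is
\begin{equation}\label{eq:hard}
\Theta\left(\frac{L\Delta}{\theta\eps^2}+\frac{L\Delta\sigma^2}{KE\,\theta^2\eps^4}+\frac{L\Delta\delta}{\theta^{3/2}\eps^3}\right).
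\end{equation}
The first two terms are necessary for every admissible algorithm that sees only the filtered gradients $Pg$.
\end{theorem}

On the same class, Theorem~\ref{thm:upper} needs only $O\big(L\Delta/\eps^2+L\Delta\sigma^2/(KE\eps^4)\big)$ rounds, since $\Psi\ge\frac34\Psi_B$.

\begin{corollary}[Sampled clients]\label{cor:partial}
Let $K\ge2$ and $p_k=1/K$. Suppose that in each round the server averages the uploads of $M$ clients drawn uniformly without replacement, independently of the noise. Then Proposition~\ref{prop:any} holds with
\[
v_j=q_M\delta_j^2+\frac1{ME}\sum_kp_k\sigma_{k,j}^2,\qquad q_M=\frac{K-M}{M(K-1)} .
\]
If these $v_j$ are finite, Theorem~\ref{thm:upper} holds with them as well.
\end{corollary}

\paragraph{Discussion}
Under full participation, heterogeneity decides which bands are local and has no effect on the bound \eqref{eq:main}. Under sampling it enters $v_j$ and so shapes the gains. The upper bound needs Assumption~\ref{as:retain} only at the iterates. If the assumption holds only where $\norm{\nabla F}>\eps$, the same proof gives $2\eps^2$ in \eqref{eq:main}.

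\section{Comparisons}
Our comparisons are analytical. Table~\ref{tab:rates} lists the guarantees side by side.

\begin{table}[h]
\centering
\caption{Rounds to reach accuracy $\eps$ under full participation, up to constants. The first two rows use cutoff $1$, with $\theta=\theta_1$.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\toprule
Method & Rounds\\
\midrule
SpecGradFilter, bound \eqref{eq:source} \cite{spec} & $(L\Delta+\bar\sigma^2/E)^2/(\theta^2\eps^4)+(\delta_1^2+\sigma_{\rm loc}^2)/(\theta\eps^2)$\\
Tuned Local SGD on the subspace \cite{koloskova} & $L\Delta/\Psi_1+L\Delta\sqrt{u_1}/(\theta^{3/2}\eps^3)$\\
Minibatch SGD \cite{ghadimi} & $L\Delta/\Psi_B$\\
Minibatch SGD on the best retained subspace & $L\Delta/\max_\ell\Psi_\ell$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} (upper and lower bound) & $L\Delta/\Psi$\\
\bottomrule
\end{tabular}
\end{table}

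\textbf{Against one fixed choice.} In the setting of Theorem~\ref{thm:hard}, as $\eps\to0$ the optimal filter saves a factor of order $(1-\rho)^{-2}$ in rounds over the hard mask. When the noise sits mostly in the low band, it improves on the Minibatch SGD guarantee by a factor of order at least $\theta_1^2V_B/v_1$ for small $\eps$. Both factors can be arbitrarily large.

\textbf{Against the best cutoff.} Let $v_j=v/B$, $\theta_\ell=\sqrt{\ell/B}$ and $\eps^2\le v/\sqrt B$. The curve is already concave, and $\lambda_j=(\sqrt j-\sqrt{j-1})\sqrt B/v$. Hence
\[
\Psi=\frac{\eps^4}v\sum_{j=1}^B\big(\sqrt j-\sqrt{j-1}\big)^2\ge\frac{\eps^4\ln B}{4v},
\qquad\text{whereas}\qquad \max_\ell\Psi_\ell\le\frac{\eps^4}v .
\]
So Theorem~\ref{thm:upper} beats every earlier row of the table by a factor of order at least $\ln B$. No guarantee based on a single cutoff can do this. Indeed, merge the bands on each side of a cutoff $\ell<B$. The resulting two-band class has
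\[
\Psi\le\frac{\eps^4}v\left(1+\frac{(1-\theta_\ell)^2}{1-\theta_\ell^2}\right)\le\frac{2\eps^4}v ,
\]
and for small $\eps$ Theorem~\ref{thm:lower} forces $\Omega(L\Delta v/\eps^4)$ rounds on that class.

\section{Conclusion}
The least concave majorant of the retention curve determines both an optimal spectral filter and the minimax round complexity. The results have three limitations. The filter needs the budgets and the profile as inputs, although conservative values are allowed. The lower bound is high-dimensional, and it does not cover the regime where both noise and heterogeneity are small compared with $\eps$. Finally, we do not claim that the sampling term in Corollary~\ref{cor:partial} is optimal, since variance reduction may lower it.

\appendices

\section{Proof of Proposition~\ref{prop:any}}
Replacing $(A,\eta)$ by $(A/\norm A,\eta\norm A)$ does not change the iterates, and the bound for the new pair is equivalent to \eqref{eq:any}. We may therefore assume $\norm A=1$.

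We cover Corollary~\ref{cor:partial} at the same time. Define the local trajectories for all clients, whether sampled or not, and let $\pi_k$ be the aggregation weights. These weights are independent of the trajectories, sum to one, and satisfy $\E\pi_k=p_k$. Condition on $w=w^t$ and put $\gamma=\norm{\nabla F(w)}_A^2$. Note that $\norm{A\nabla F(w)}^2\le\gamma$.

Write $\sum_k\pi_k\bar g_k=\nabla F(w)+z+b$, where
\[
z=\sum_k\pi_k\Big(\nabla F_k(w)-\nabla F(w)+\frac1E\sum_e\xi_{k,e}\Big),\qquad
b=\sum_k\frac{\pi_k}E\sum_e\big(\nabla F_k(w_{k,e})-\nabla F_k(w)\big).
\]
The noises are centered and pairwise orthogonal, also given the sample. Together with the variance formula for sampling without replacement, this gives $\E z=0$ and $\E\norm{P_jz}^2\le v_j$. Hence $\E\norm{Az}^2\le v_A$.

\emph{Drift.} Let $r^2=\max_{e\le E}\sum_kp_k\E\norm{w_{k,e}-w}^2$, which is finite. We have
\[
w_{k,e}-w=-\eta P_\cL A\Big(e\nabla F_k(w)+\sum_{i<e}\xi_{k,i}\Big)-\eta P_\cL A\sum_{i<e}\big(\nabla F_k(w_{k,i})-\nabla F_k(w)\big).
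\]
In the norm $(\sum_kp_k\E\norm{\cdot}^2)^{1/2}$, the first term is at most $\eta E\sqrt{\gamma+u_A}$ and the second is at most $hr$. Thus $Lr\le h\sqrt{\gamma+u_A}/(1-h)$. Jensen's inequality gives $\E\norm b^2\le L^2r^2$. Since $h\le1/8$,
\[
(1+h)\E\norm b^2\le\tfrac32h^2(\gamma+u_A).
\]

\emph{Descent.} We use the two bounds
\[
|\langle A\nabla F(w),b\rangle|\le\frac\gamma4+\norm b^2,\qquad
\E\norm{A(\nabla F(w)+z+b)}^2\le2(\gamma+v_A)+2\E\norm b^2 .
\]
By smoothness,
\begin{align*}
\E F(w^{t+1})&\le F(w)-\frac hL\Big[\big(\tfrac34-h\big)\gamma-hv_A-(1+h)\E\norm b^2\Big]\\
&\le F(w)-\frac hL\Big[\frac\gamma2-hv_A-\tfrac32h^2u_A\Big].
\end{align*}
Taking expectations and summing over $t$ proves \eqref{eq:any}.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:partial}}
The gains are nonincreasing. Set $a_{B+1}=0$, so that $A=\sum_\ell(a_\ell-a_{\ell+1})P_{\le\ell}$. If $a_\ell>a_{\ell+1}$, then either $\ell=B$ or the slope of $\hat\theta$ changes at $V_\ell$. In both cases the majorant touches the data there, so $\theta_\ell=\hat\theta(V_\ell)=\sum_{j\le\ell}\lambda_jv_j$. By Assumption~\ref{as:retain},
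\[
\norm{\nabla F}_A^2\ge\sum_\ell(a_\ell-a_{\ell+1})\theta_\ell\norm{\nabla F}^2
=\sum_ja_j\lambda_jv_j\norm{\nabla F}^2=\frac{\Psi}{\eps^2}\norm{\nabla F}^2 .
\]
Since $a_j\le\eps^2\lambda_j$, we have $v_A\le\Psi$. The choice of $\cL$ gives $\norm Au_A\le5v_A$. With $h=1/8$ and $T\ge32L\Delta/\Psi$, the right side of \eqref{eq:any} is at most $\Psi/2+\Psi/4+15\Psi/64<\Psi$. This proves \eqref{eq:main}.

For the last claim, note that $\min\{s,s^2\}\ge as-a^2/4$ for all $s\ge0$ and $a\in[0,1]$. Apply this with $s=\eps^2\lambda_j$ and sum over $j\le\ell$ with weights $v_j$. The result is $\Psi\ge a\eps^2\theta_\ell-a^2V_\ell/4$. Taking $a=\min\{1,\eps^2\theta_\ell/V_\ell\}$ gives $\Psi\ge\frac34\Psi_\ell$.

The argument does not depend on the formula for $v_j$, so it also proves Corollary~\ref{cor:partial}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A Mirrored Chain}

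\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0\ge1$ such that for each $n\ge1$ there are functions $f(x,y)$ and $d(x,y)$ on $\R^n\times\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] Both have $c_0$-Lipschitz gradients, $\norm{\nabla f}^2\le c_0n$ and $\norm{\nabla d}^2\le c_0$. Also $f(0)=0$, and $f\ge-c_0n$ whenever $x_n=y_n=0$.
\item[(b)] At every point, $\norm{\nabla_yf}\ge1$ and $\norm{\nabla_xf-\nabla_yf}\le1$.
\item[(c)] Suppose $q<n$ and $x_i=y_i=0$ for all $i>q$. For each of $f$ and $f\pm d$, all partial derivatives with index above $q$ vanish, except possibly the one in $y_{q+1}$. That one has absolute value at most $2$, and it vanishes for $f+(-1)^{q+1}d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=x+y$. Let
\[
\psi_i(s)=\min\{|s|,1,(3-|s|)_+\}\quad(i<n),\qquad \psi_n(s)=\min\{|s|,1\}.
\]
A \emph{cell} is a box $C=I_1\times\dots\times I_n$ in which $I_n=[-1,1]$ and each other $I_i$ is $(-\infty,-2]$, $[-1,1]$ or $[2,\infty)$. Let $i(C)$ be the first index with $I_i=[-1,1]$. Define
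\begin{gather*}
\chi_C(z)=\big(1-4\dist(z,C)^2\big)_+^2,\qquad b_C=\chi_C(z)\,\big(z_{i(C)}-\sin x_{i(C)}\big),\\
f=-12\sum_{i=1}^n\int_0^{z_i}\psi_i(s)\,ds-\sum_Cb_C,\qquad d=\sum_C(-1)^{i(C)}b_C .
\end{gather*}
Distinct cells are at distance at least $1$. So at each point at most one cell is \emph{active}, meaning that $\dist(z,C)<1/2$. For an inactive cell, $b_C$ and its gradient vanish.

Let $\Pi_C$ be the projection onto the convex set $C$. Then
\[
\nabla\chi_C=-16\big(1-4\dist(z,C)^2\big)_+(z-\Pi_Cz).
\]
This has norm at most $4$ and is Lipschitz with an absolute constant. On the support of $\chi_C$ we have $|z_{i(C)}-\sin x_{i(C)}|\le5/2$. Therefore $\norm{\nabla_yb_C}\le4\cdot\frac52+1=11$, and $\nabla b_C$ is Lipschitz with an absolute constant. At most two cells contribute to a difference of gradients at two points, so the same holds for both sums over $C$. Each $\psi_i$ is $1$-Lipschitz and bounded by $1$, and $\int_\R\psi_i=4$ for $i<n$. This proves (a).

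For (b), differentiation gives $\nabla_xf-\nabla_yf=\sum_C\chi_C\cos(x_{i(C)})e_{i(C)}$, which has norm at most $1$. If $z$ lies in no cell, then $\psi_i(z_i)=1$ for some $i$, and so $\norm{\nabla_yf}\ge12-11=1$. If $z\in C$, then $\chi_C=1$ and $\nabla\chi_C=0$. For $i=i(C)$ we then get $\partial f/\partial y_i=-12\psi_i(z_i)-1\le-1$.

For (c), an active cell has $I_i=[-1,1]$ for all $i>q$. Hence $i(C)\le q+1$, and $\partial_i\chi_C=0$ for $i>q$. Also $\psi_i(0)=0$. The only remaining contribution with index above $q$ comes from the factor $z_{q+1}-\sin x_{q+1}$, when $i(C)=q+1$. Its derivative in $x_{q+1}$ is $1-\cos0=0$, and its derivative in $y_{q+1}$ is $1$. The coefficient of this $b_C$ is $-1$ in $f$, it is $0$ in $f+(-1)^{q+1}d$, and it is $-2$ in $f-(-1)^{q+1}d$.
\end{proof}

\subsection{The Objectives}
Here $v_j=\sigma_j^2/(KE)$. Put
\[
t_\ell=\min\{1,3\hat\theta(V_\ell)\},\qquad \eps_j^2=9\eps^2(t_j-t_{j-1}).
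\]
Then $\sum_j\eps_j^2=9\eps^2$ and $\eps_j^2\le27\eps^2\lambda_jv_j$. We build one chain for each $j$ with $\eps_j>0$, and sums over chains omit the other indices. Define
\[
\alpha_j=\min\Big\{1,\frac{8\eps_j^2}{\sigma_j^2}\Big\},\qquad
\beta_j=\begin{cases}\min\{1,KE\alpha_j\}&\text{in case (i)},\\ KE\alpha_j&\text{in case (ii)},\end{cases}
\qquad n_j=\lceil2T\beta_j+\ln(4B)\rceil .
\]
In both cases $\sum_j\beta_j\eps_j^2\le8\cdot27^2\,\Psi$. In case (ii) this uses $\Psi=\eps^4\sum_jv_j\lambda_j^2$. So for small enough $c$,
\begin{equation}\label{eq:budget}
\sum_jn_j\eps_j^2\le16\cdot27^2\,T\Psi+9\eps^2\ln(11B)\le\frac{L\Delta}{6c_0^2}.
\end{equation}

Chain $j$ has variables $x^j,y^j\in\R^{n_j}$. We place $x^j$ in band $1$ and $y^j$ in band $j$, using disjoint sets of basis vectors throughout. With the functions of Lemma~\ref{lem:chain} for $n=n_j$, let
\[
W=\sum_j\frac{3c_0\eps_j^2}L\,f\Big(\frac{L\,(x^j,y^j)}{3c_0\eps_j}\Big).
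\]
In case (i), define $D$ by the same formula with $d$ in place of $f$. In case (ii), let $D=0$. Both $W$ and $D$ are $L/3$-smooth. By \eqref{eq:budget}, $\norm{\nabla W}^2\le L\Delta/6$ everywhere. Moreover $W\ge-\Delta/2$ at each \emph{unfinished} point, that is, whenever $x^j_{n_j}=y^j_{n_j}=0$ for all $j$.

Define $\phi$ by
\begin{equation}\label{eq:phi}
\phi(0)=0,\qquad \phi'(s)=\min\{1,(2+2s/\Delta)_+\}.
\end{equation}
Let $F=\phi(W)$. Half of the clients receive $F+D$ and the others receive $F-D$; in case (ii) they all receive $F$.

We have $F(0)=0$ and $F\ge-\Delta$. The smoothness constant of $F$ is at most $L/3+(2/\Delta)(L\Delta/6)=2L/3$, so Assumption~\ref{as:smooth} holds. The heterogeneity in each band is at most $\norm{\nabla D}^2$. This is zero in case (ii), and in case (i) it is at most $9c_0\eps^2\le\min_j\delta_j^2$.

It remains to check Assumption~\ref{as:retain}. Since $\nabla F$ is a multiple of $\nabla W$, it suffices to check it for $W$. Let $X=\sum_j\norm{\nabla_{x^j}W}^2$ and $Y_j=\norm{\nabla_{y^j}W}^2$. By Lemma~\ref{lem:chain}(b), $Y_j\ge\eps_j^2$ and $\sum_jY_j\le2X+18\eps^2$. Hence
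\[
\norm{P_{\le\ell}\nabla W}^2=X+\sum_{j\le\ell}Y_j\ge X+9\eps^2t_\ell\ge\frac{t_\ell}2\sum_{j>\ell}Y_j .
\]
The retained fraction is therefore at least $t_\ell/(t_\ell+2)\ge t_\ell/3$. If $t_\ell<1$, this equals $\hat\theta(V_\ell)\ge\theta_\ell$. If $t_\ell=1$, there is no chain with $j>\ell$, and the retained fraction is $1$.

Finally, at every unfinished point $\phi'(W)=1$, and so
\begin{equation}\label{eq:large}
\nabla F_k=\nabla(W\pm D),\qquad \norm{\nabla F}^2\ge\sum_j\eps_j^2=9\eps^2 .
\end{equation}

\subsection{Zero-Respecting Algorithms}
For each query and each chain $j$, toss an independent coin with success probability $\alpha_j$. At an unfinished point, let $q_j$ be the last index at which $(x^j_i,y^j_i)\ne0$, or $0$ if there is none. The oracle returns $\nabla F_k$ with the entry for $y^j_{q_j+1}$ divided by $\alpha_j$ if the coin succeeds, and set to zero if it fails. At other points it returns $\nabla F_k$ exactly.

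This oracle is unbiased. By Lemma~\ref{lem:chain}(c), its variance in band $j$ is at most $4\eps_j^2(1-\alpha_j)/\alpha_j\le\sigma_j^2/2$.

As long as all queries are unfinished, the largest revealed index of chain $j$ can grow only by one at a time, and only when a coin for that chain succeeds. In case (i) it grows by at most one per round. To see this, suppose that it equals $q$ when the round starts. Clients holding $F+(-1)^{q+1}D$ cannot reveal index $q+1$. The other clients may reveal $q+1$, but they hold $F+(-1)^{q+2}D$ and cannot reveal $q+2$.

Let $N_j$ be the number of rounds containing a successful coin for chain $j$ in case (i), and the total number of successful coins for chain $j$ in case (ii). In both cases $N_j$ is binomial with mean at most $T\beta_j$. Hence
\[
\Pr(N_j\ge n_j)\le e^{-n_j}\,\E e^{N_j}\le\exp\big((e-1)T\beta_j-n_j\big)\le\frac1{4B}.
\]
With probability at least $3/4$, we have $N_j<n_j$ for all $j$. On this event, induction over the queries shows that every query and the output are unfinished. Then \eqref{eq:large} proves the theorem for zero-respecting algorithms.

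\subsection{Randomized Algorithms}
Let $d_0$ be the number of coordinates used above, and let each band have dimension at least $d_*>d_0$. Assign these coordinates to basis vectors by a uniformly random injection that preserves bands. Put $\alpha_0=1/(8KET)$ and choose $\tau>0$ with
\[
L^2\tau^2d_0\le\min\Big\{\eps^2,\ \tfrac12\alpha_0\min_j\sigma_j^2\Big\}.
\]
Let $\tilde w$ be $w$ with all entries of magnitude at most $\tau$ set to zero. Then $\norm{\nabla F_k(w)-\nabla F_k(\tilde w)}\le L\tau\sqrt{d_0}$, and likewise for $F$.

The new oracle answers a query $w$ with the old oracle's answer at $\tilde w$. With probability $\alpha_0$, independently of everything else, it adds the correction $(\nabla F_k(w)-\nabla F_k(\tilde w))/\alpha_0$. It is unbiased, and its variance in band $j$ is at most $\sigma_j^2$. With probability at least $7/8$, no correction is ever added.

Now consider an idealized run that uses the same coins and makes no corrections. In this run we also \emph{clean} each $\tilde w$, including the output. Cleaning sets to zero every chain coordinate that the querying party has not yet seen nonzero in an answer. The cleaned points are zero-respecting on the chain coordinates. With probability at least $3/4$, the cleaned output is therefore unfinished.

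In the idealized run, a party's view depends on the injection only through the positions of the coordinates it has seen. Condition on the algorithm's randomness, the coins and these positions. Each unseen coordinate is then uniform over at least $d_*-d_0$ positions. A point of norm at most $R$ has at most $R^2/\tau^2$ entries above $\tau$. The probability that cleaning changes any of the $KET+1$ points is thus at most
\[
\frac{(KET+1)\,d_0R^2}{\tau^2(d_*-d_0)},
\]
which is at most $1/8$ for large $d_*$.

If no correction is added and cleaning changes nothing, the real and idealized runs coincide. So with probability at least $1/2$, the truncated output of the real run is unfinished. On that event \eqref{eq:large} gives $\norm{\nabla F(\hat w)}\ge3\eps-\eps=2\eps$. Hence $\E\norm{\nabla F(\hat w)}^2\ge2\eps^2$ on average over the injection, and the same bound holds for some fixed injection.\hfill$\square$

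\section{Proof of Theorem~\ref{thm:hard}}
\emph{Upper bound.} Here $v_1=\sigma^2/(KE)$ and $u_1\le2\delta^2$. Apply Proposition~\ref{prop:any} with $A=P_1$, $\cL=\{1\}$ and
\[
h=\min\Big\{\frac18,\ \frac{\theta\eps^2}{6v_1},\ \frac{\sqrt\theta\,\eps}{3\sqrt{u_1}}\Big\},\qquad T\ge\frac{6L\Delta}{h\theta\eps^2}.
\]
Each term of \eqref{eq:any} is then at most $\theta\eps^2/3$, and \eqref{eq:retain} completes the bound.

\emph{The first two terms.} Apply Theorem~\ref{thm:lower}(i) with $B=2$, $\theta_1=\theta$, $\sigma_1=\sigma$, $\delta_1=\delta$ and $\delta_2=\infty$. For large enough $\sigma_2$, the slopes are $\lambda_1=\theta/v_1$ and $\lambda_2=\rho/v_2$, and $\Psi\le\Psi_1+\eps^4/v_2\le2\Psi_1$. Now replace the oracle noise $\xi$ by $P_1\xi$. The total variance drops to at most $\sigma^2$, so the instance satisfies the hypotheses of \cite{spec}. An algorithm that sees only $P_1g$ behaves exactly as before. It therefore needs $\Omega(L\Delta/\Psi_1)$ rounds, which gives the first two terms of \eqref{eq:hard}.

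\emph{The third term.} Fix a step size with $h=L\eta E\le1$ and use exact gradients. Let $x$ be a retained coordinate and $y$ a discarded one. With $\phi$ from \eqref{eq:phi}, put
\[
g=2\sqrt\theta\,\eps,\qquad F=\phi\big(-gx-2\sqrt\rho\,\eps y\big).
\]
For small $c$ we have $16\eps^2\le L\Delta$, $48g\le\delta$ and $g\delta\le L\Delta/2$. The function $F$ is $L/2$-smooth and satisfies \eqref{eq:retain}. The algorithm keeps $y=0$, and $\norm{\nabla F}=2\eps$ as long as $gx\le\Delta/2$.

Suppose first that $h<24g/\delta$, and give every client the objective $F$. Each round increases $gx$ by at most $hg^2/L$. The gradient norm therefore stays at $2\eps$ whenever $T\le L\Delta\delta/(48g^3)$, as required.

Suppose now that $h\ge24g/\delta$. Give half of the clients $F+D$ and the others $F-D$, where
\[
D'(x)=\min\{\delta,(\delta/2-\mu x)_+\},\qquad 0<\eta E\mu\le12g/\delta .
\]
Then $\mu\le L/2$, so the clients are $L$-smooth, and their heterogeneity is at most $\delta^2$. Put $s=\eta E\mu\le1/4$ and
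\[
m_+=(1+s/E)^E-1\le\tfrac54s,\qquad m_-=1-(1-s/E)^E\le s .
\]
Starting from $0$, the two local trajectories are monotone and end at
\[
x_+=(g-\delta/2)\,m_+/\mu,\qquad x_-=(g+\delta/2)\,m_-/\mu .
\]
These formulas are valid because the trajectories satisfy $\mu|x|\le\delta/2$ and $gx\le g\delta/L\le\Delta/2$. They therefore stay where $D'$ is affine and $\phi'=1$. Adding the endpoints gives
\[
\mu(x_++x_-)=g(m_++m_-)-\frac\delta2(m_+-m_-).
\]
This is positive for small $s>0$. Since $E\ge2$, we have $m_+-m_-\ge s^2/2$, and also $m_++m_-\le3s$. The expression is therefore at most $0$ at $s=12g/\delta$. By continuity, some allowed $\mu$ gives $x_++x_-=0$. For this $\mu$ the server iterate stays at $0$ forever, and $\norm{\nabla F(0)}=2\eps$.\hfill$\square$

\end{document}
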